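# Oblivious Distributionally-Constrained Adversaries Beyond VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification against an oblivious adversary who draws each instance from a distribution in a known class. Blanchard and Kpotufe showed that a function class of finite VC dimension is learnable in this model exactly when a tree dimension, the $\epsilon$-dimension, is finite at every scale. They left open the case of infinite VC dimension and the question of sharp rates.

We characterize learnability for all function classes. Proper learning is possible if and only if the $\epsilon$-dimension is finite and the class is properly PAC learnable under mixtures of the allowed distributions. Unrestricted learning is possible if and only if the class has label-free online covers of size independent of the horizon. No dimension witnessed by finitely many functions can replace this last condition. For every VC class and every distribution class, we also show that the $\epsilon$-dimension determines the realizable and agnostic minimax regrets up to factors polylogarithmic in the horizon. The dimensions in the previous upper and lower bounds were known to agree only up to an exponential.

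## 1 Introduction

Online classification is governed by the VC dimension when instances are i.i.d., and by the much larger Littlestone dimension when they are arbitrary [Lit88, BPS09]. Distributional constraints [RST11] describe the situations in between. The learner competes with a class $\mathcal F$ of binary classifiers, and the instance at time $t$ is drawn from a distribution $\mu_t$ that an adversary selects from a class $\mathcal U$. We consider *oblivious* adversaries, who fix the whole sequence in advance. The learner knows $\mathcal U$ but never observes $\mu_t$.

Blanchard and Kpotufe [BK25] introduced the $\epsilon$-dimension $\dim(\epsilon)$ of a pair $(\mathcal F,\mathcal U)$. Their main theorem for oblivious adversaries states that, if $\mathcal F$ has finite VC dimension, the pair is learnable if and only if $\dim(\epsilon)<\infty$ for all $\epsilon>0$. This equivalence fails without the VC assumption, and their first open question asks for necessary and sufficient conditions in general. They also ask for sharper rates. Their regret upper bounds involve a relaxed dimension, which they bound by an exponential in $\dim(\epsilon/4)$.

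This paper answers the first question. For oblivious adversaries and VC classes, it answers the second up to logarithmic factors.

### 1.1 Formal Results Outline

**Proper Learners.** For every pair $(\mathcal F,\mathcal U)$, a proper learner can achieve sublinear regret if and only if two conditions hold: $\mathcal F$ is properly learnable from i.i.d. samples under mixtures from $\mathcal U$, and $\dim(\epsilon)<\infty$ for all $\epsilon$ (Theorem 1). VC classes satisfy the first condition, so this contains the theorem of [BK25].

**General Learners.** Improper i.i.d. learnability is not enough. We construct two pairs in which all disagreement regions have the same masses, both learnable from i.i.d. samples, with mistake bounds $T/2$ and at most $1$ (Proposition 2). We then characterize learnability for all pairs by finite *online covers*, which also give the exact limit of the average minimax regret (Theorem 3).

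**Minimax Regret.** For any fixed VC dimension, the realizable and agnostic minimax regrets are, up to logarithmic factors,
$$\sup_{\epsilon\in(0,1]}\min\{\epsilon T,\dim(\epsilon)\}\qquad\text{and}\qquad\sup_{\epsilon\in(0,1]}\min\Big\{\epsilon T,\sqrt{\epsilon T\dim(\epsilon)}\Big\}.$$
These follow from bounds for general classes, in which a distribution-dependent entropy replaces the VC dimension (Theorem 4).

### 1.2 Related Works

**Distributional Constraints.** The closest work is [BK25]. Blanchard, Shetty and Rakhlin [BSR26] later characterized the classes $\mathcal U$ under which *all* VC classes are learnable. Our results concern each individual pair $(\mathcal F,\mathcal U)$.

**PAC Learning under Distribution Classes.** Finite covering numbers characterize learning under a single distribution [BI91], but not under a class of distributions [DKRZ94]. Obstacles to dimension-based characterizations of the latter problem are given in [LB23]. Theorem 1 identifies what proper online learning requires beyond this i.i.d. problem.

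**Covers by Experts.** Covering a class by experts that do not see labels goes back to [BPS09]. Stochastic versions appear in [WHGS22]. Hanneke and Wang [HW24] characterize universal consistency under a given process using subexponentially many experts. Theorem 3 is a uniform, horizon-free condition of the same kind. Its short proof runs a learner on all labelings of a subsample, as in [HKLM22, RST24].

**Littlestone Classes.** Our combinatorial arguments adapt the relation between thresholds and trees [Hod97], its use for learning with an ERM oracle [AADDF23], and the Sauer lemma for trees [Bha21]. Lemma 11 is related in spirit to the irreducible classes of [GGKM21] and the majority votes of [HLM21]. For unconstrained adversaries, optimal proper mistake bounds were recently obtained in [CM26].

## 2 Formal Setup and Preliminaries

### 2.1 Online and Batch Learning

Let $\mathcal X$ be a measurable space, $\mathcal F$ a nonempty class of measurable functions $\mathcal X\to\{0,1\}$, and $\mathcal U$ a nonempty class of distributions. Let $\bar{\mathcal U}$ be the set of finite mixtures from $\mathcal U$. The symbol $\lesssim$ hides universal constants.

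**Oblivious Adversaries.** The adversary fixes $\mu_1,\dots,\mu_T\in\mathcal U$ and measurable functions $f_1,\dots,f_T:\mathcal X\to\{0,1\}$. At time $t$, the learner sees an independent draw $x_t\sim\mu_t$, makes a possibly randomized prediction $\hat y_t$, and then sees $y_t=f_t(x_t)$. Its regret is
$$\mathbb E\sum_{t=1}^T\mathbf 1[\hat y_t\ne y_t]-\inf_{f\in\mathcal F}\mathbb E\sum_{t=1}^T\mathbf 1[f(x_t)\ne y_t].$$
We write $\mathcal R_T$ for the minimax regret. We write $\mathcal R_T^\star\le\mathcal R_T$ for its *realizable* version, in which all $f_t$ equal one member of $\mathcal F$.

**Definition 1.** The pair is *learnable* in the agnostic, respectively realizable, setting if $\mathcal R_T=o(T)$, respectively $\mathcal R^\star_T=o(T)$. It is *properly learnable* if this is achieved by learners that select $\hat f_t\in\mathcal F$ before seeing $x_t$ and predict $\hat f_t(x_t)$.

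By averaging, a regret bound against a fixed $f\in\mathcal F$ also holds for randomly chosen oblivious adversaries. In particular, we may take $\mu_t\in\bar{\mathcal U}$ and flip labels at random.

**Definition 2.** The pair is *batch learnable* if for every $\delta>0$ there are an integer $n$ and a possibly randomized rule, mapping $n$ labeled points to a classifier $g$, with the following property. For all $f\in\mathcal F$ and $\mu\in\bar{\mathcal U}$, if the points are i.i.d. from $\mu$ and labeled by $f$, then $\mathbb E\,\mu(g\ne f)\le\delta$. The pair is *properly batch learnable* if the rule always returns a member of $\mathcal F$.

**Measurability.** Predictions are required to be jointly measurable in the data and the internal randomness. For the upper bounds of Theorem 4 and the statements about VC classes, we adopt the convention, implicit in [BK25], that numbers of labelings, suprema over $\mathcal F$ and choices made from version spaces are measurable. This is automatic for countable $\mathcal X$. The other results do not use this convention.

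### 2.2 Complexity Notions

**Definition 3** ([BK25])**.** An *$\epsilon$-shattered tree* of depth $D$ consists of distributions $\mu_u\in\bar{\mathcal U}$, indexed by binary words of length less than $D$, and functions $f_w\in\mathcal F$, indexed by nonempty binary words of length at most $D$, such that:

1. $\mu_u(f_{u0}\ne f_{u1})\ge\epsilon$ for every $u$;
2. $\mu_u(f_w\ne f_{ub})\le\epsilon/3$ whenever $b\in\{0,1\}$ and $w$ extends $ub$.

The *$\epsilon$-dimension* $\dim(\epsilon)$ is the supremum of the depths of such trees.

A tree imposes finitely many linear constraints on each $\mu_u$, so allowing infinite mixtures would give the same dimension.

Let $\Pi(x_1,\dots,x_n)$ be the number of labelings of $x_1,\dots,x_n$ realized by $\mathcal F$. For $T\ge3$, we use the following version of the annealed VC entropy, where the $x_t\sim\mu_t$ are independent:
$$v_T:=\ln T+\sup_{\mu_1,\dots,\mu_{2T}\in\bar{\mathcal U}}\ln\mathbb E\,\Pi(x_1,\dots,x_{2T}).$$
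If $\mathcal F$ has VC dimension $d\ge1$, the Sauer–Shelah bound $\Pi\le(2T+1)^d$ gives $v_T\lesssim d\ln T$.

## 3 Learnability Beyond VC Classes

**Characterization for Proper Learners.** Our first result makes no assumption on $\mathcal F$.

**Theorem 1.** *For any pair $(\mathcal F,\mathcal U)$, the following are equivalent:*

- *(a) the pair is properly learnable in the agnostic setting;*
- *(b) the pair is properly learnable in the realizable setting;*
- *(c) the pair is properly batch learnable, and $\dim(\epsilon)<\infty$ for all $\epsilon>0$.*

*Moreover, a properly batch learnable pair is learnable, in either setting, if and only if $\dim(\epsilon)<\infty$ for all $\epsilon>0$.*

The proof is in Appendix A.2. The argument of [BK25] needs every function consistent with the data to be accurate, which may fail here. We instead keep a list of outputs of the batch learner, and retrain only on the periods during which the whole list was inaccurate. Too many such periods would produce a deep shattered tree.

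**Limits of Dimension-Based Conditions.** The word "properly" cannot be removed from Theorem 1.

**Proposition 2.** *There are pairs $(\mathcal F,\mathcal U)$ and $(\mathcal F',\mathcal U')$, with bijections $f\mapsto f'$ and $\mu\mapsto\mu'$, such that:*

1. *any finitely many functions have the same joint law under $\mu$ as their images have under $\mu'$;*
2. *both pairs have $\dim(\epsilon)\le1$ for all $\epsilon$, and are batch learnable with error at most $1/(m+1)$ from $m$ samples;*
3. *for every $T$, the first pair has $\mathcal R^\star_T=T/2$ and the second has $\mathcal R_T^\star\le1$;*
4. *for every countable $\mathcal F_0\subset\mathcal F$, the pair $(\mathcal F_0,\mathcal U)$ has $\mathcal R_T^\star\le1$.*

This is proved in Appendix A.3. By items 1–3, no condition on the masses of disagreement regions characterizes learnability, even in combination with batch learnability. Item 4 rules out every scale-sensitive dimension that is a supremum over finite subclasses of $\mathcal F$. If such a dimension were infinite at some scale for $\mathcal F$, it would be infinite for a countable subclass.

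**Characterization for General Learners.** We therefore turn to covers. An *environment* is a tuple $(f,\mu_1,\dots,\mu_T)\in\mathcal F\times\bar{\mathcal U}^T$. It generates instances $x=(x_t)_{t\le T}$ and labels $f(x)=(f(x_t))_{t\le T}$. An *expert* is a measurable rule producing $\phi\in\{0,1\}^T$, where $\phi_t$ depends only on $x_1,\dots,x_t$ and an independent random seed. It sees no labels.

**Definition 4.** An *online $\epsilon$-cover* is a finite family of experts $\phi^1,\dots,\phi^n$, which may share their seed, such that in every environment
$$\mathbb E\min_{i\le n}\|\phi^i-f(x)\|_1\le\epsilon T.$$
Let $\mathrm{OCov}_T(\epsilon)$ be the least size of such a family, and let $\mathrm{OCov}(\epsilon):=\sup_T\mathrm{OCov}_T(\epsilon)$.

**Theorem 3.** *For any pair $(\mathcal F,\mathcal U)$,*
$$\lim_{T\to\infty}\frac{\mathcal R_T}{T}=\lim_{T\to\infty}\frac{\mathcal R^\star_T}{T}=\inf\{\epsilon>0:\mathrm{OCov}(\epsilon)<\infty\}.$$
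*In particular, agnostic and realizable learnability are both equivalent to $\mathrm{OCov}(\epsilon)<\infty$ for all $\epsilon>0$.*

The proof is in Appendix A.4.

## 4 Minimax Regret with Oblivious Adversaries

For $s\ge1$, define
$$\Lambda_T(s):=\sup_{\epsilon\in(0,1]}\min\{\epsilon T,\,s\dim(\epsilon)\},\qquad \Gamma_T(s):=\sup_{\epsilon\in(0,1]}\min\Big\{\epsilon T,\sqrt{s\,\epsilon T\dim(\epsilon)}\Big\},$$
and let $\ell(u):=\ln(eT/u)$. If $\dim(\epsilon)=0$ for all $\epsilon$, any two functions agree almost surely and both regrets vanish. We exclude this case from the following bounds.

**Theorem 4.** *For any pair $(\mathcal F,\mathcal U)$ and $T\ge3$,*
$$\frac{\Lambda_T(1)}{\ell(\Lambda_T(1))}\lesssim\mathcal R^\star_T\lesssim\Lambda_T(v_T),\qquad\qquad\Gamma_T(1)\lesssim\mathcal R_T\lesssim\Gamma_T(v_T)\,\ell(\Gamma_T(v_T)).$$

The proof is in Appendix B. Its main step constructs online covers whose log-size is *linear* in $\dim(\epsilon)$. We split any version space into a few pieces of smaller dimension and one remaining piece, on which a single majority vote is used. If that vote errs too often during some period, the labels of the period reduce the dimension.

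## 5 Instantiations

**VC Classes.** Since $\Lambda_T(s)\le s\Lambda_T(1)$ and $\Gamma_T(1)\le\Gamma_T(s)\le\sqrt s\,\Gamma_T(1)$, Theorem 4 gives the following.

**Corollary 5.** *Let $\mathcal F$ have VC dimension $d\ge1$, let $\mathcal U$ be arbitrary, and let $T\ge3$. With $\Lambda=\Lambda_T(1)$ and $\Gamma=\Gamma_T(1)$,*
$$\Lambda/\ell(\Lambda)\lesssim\mathcal R_T^\star\lesssim\Lambda\,d\ln T,\qquad\qquad\Gamma\lesssim\mathcal R_T\lesssim\Gamma\,\ell(\Gamma)\sqrt{d\ln T}.$$

The powers of $d$ cannot be improved. If $\mathcal U$ is a single distribution, the triangle inequality gives $\dim(\epsilon)\le1$, so $\Lambda\le1$ and $\Gamma\le\sqrt T$. For the uniform distribution on $d\le T$ shattered points, the classical lower bounds are of order $d$ and $\sqrt{dT}$.

**Polynomial Dimension.** Suppose that $d$ is fixed and that $\dim(\epsilon)$ is of order $\epsilon^{-p}$ for some $p>0$. The table shows the resulting rates, without logarithmic factors. The relaxed dimension of [BK25] is at least $\dim(\epsilon)$, so the middle column is the best that their upper bounds can give.

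| Setting | Upper bound of [BK25], at best | Minimax rate |
|---|---|---|
| Realizable | $T^{(p+1)/(p+2)}$ | $T^{p/(p+1)}$ |
| Agnostic | $T^{(2p+1)/(2p+2)}$ | $T^{\max\{1/2,\;p/(p+1)\}}$ |

*Remark.* The agnostic lower bound stated in [BK25] has no factor $\epsilon$ under the square root. That factor is needed. Take a single distribution and two functions that differ only at a point of mass $\epsilon=T^{-1/2}$. Then $\dim(\epsilon)=1$, while running Hedge on the visits to that point gives regret $O(T^{1/4})$. Their qualitative theorem is unaffected, and our proofs do not use their bounds.

## 6 Conclusion

We have characterized proper and unrestricted learnability against oblivious adversaries for all function classes. For VC classes, we have determined the minimax regret up to logarithmic factors. Two quantitative questions remain.

**Open question 1:** *What are the optimal logarithmic factors in Corollary 5?*

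**Open question 2:** *The horizon required by our proof of Theorem 1 is exponential in the $\epsilon$-dimension. Is a polynomial in this dimension, the inverse accuracy and the proper batch sample complexity always enough?*

## Appendix A. Proofs for the Characterizations

### A.1 Preliminaries

On any fixed sequence of losses in $[0,1]$, Hedge over $n$ experts has expected regret at most $\sqrt{(T/2)\ln n}$ [CL06, Theorem 2.2]. Running it on an online cover gives
$$\mathcal R_T\le\epsilon T+\sqrt{(T/2)\ln\mathrm{OCov}_T(\epsilon)}.\tag{1}$$

For the rest of this subsection, fix $\epsilon\in(0,1]$ with $D:=\dim(\epsilon)<\infty$. Distances and diameters under $\mu$ refer to $\mu(f\ne g)$. Assume that the integer $N$ satisfies:

$(\star)$ For every $\mu\in\bar{\mathcal U}$, the class $\mathcal F$ has a partition into at most $N$ sets of $\mu$-diameter at most $\epsilon/6$.

This holds if no $\mu\in\bar{\mathcal U}$ admits more than $N$ functions at pairwise distances above $\epsilon/12$. Indeed, we can then assign each function to a nearest member of a maximal such family.

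Fix $\mu_\circ\in\mathcal U$, and call the sets of its partition *cells*. For $V\subseteq\mathcal F$, let $\dim V$ be the largest depth of an $\epsilon$-shattered tree whose functions all lie in $V$, with $\dim\emptyset=-1$.

**Lemma 6.** *Let $A,B$ lie in one cell, and let $\mu\in\bar{\mathcal U}$ and $r\ge\epsilon$. Suppose that $A$ and $B$ each have $\mu$-diameter at most $r$, and that $\mu(a\ne b)\ge6r$ for some $a\in A$ and $b\in B$. Then $\dim(A\cup B)\ge1+\min\{\dim A,\dim B\}$.*

**Proof.** Let $\lambda=\epsilon/(6r)$ and $\mu'=\lambda\mu+(1-\lambda)\mu_\circ$. Under $\mu'$, each set has diameter at most $\epsilon/6+\epsilon/6$, and $a,b$ are at distance at least $\epsilon$. Put $\mu'$ at the root, with functions $a$ and $b$. Below them, attach shattered trees of equal depth from $A$ and $B$. ∎

Call a set of functions *$0$-separated* if it has at most one element. Call it *$l$-separated* if it is a disjoint union of two possibly empty $(l-1)$-separated sets $A,B$ such that, for some $\mu\in\bar{\mathcal U}$ and $r\ge\epsilon$,
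$$\operatorname{diam}_\mu A\le r\qquad\text{and}\qquad\mu(a\ne b)\ge6r\quad\text{for all }a\in A,\ b\in B.$$
The diameter of $B$ is unrestricted. Subsets of $l$-separated sets are $l$-separated.

**Lemma 7.** *An $l$-separated subset of a cell has at most $(1+lN)^D$ elements.*

**Proof.** Let $s(l,k)=\sum_{i=0}^k\binom liN^i$ and $s(l,-1)=0$. For $k\ge0$,
$$s(l,k)=s(l-1,k)+Ns(l-1,k-1).$$
We show by induction on $l$ that such a set $S$ with $\dim S\le k$ has size at most $s(l,k)$. This is clear if $l=0$ or $k=-1$. Otherwise, write $S=A\cup B$ as in the definition.

If $\dim A<k$, then $|S|\le s(l-1,k-1)+s(l-1,k)\le s(l,k)$.

If $\dim A=k$, use $(\star)$ to split $B$ into at most $N$ sets of $\mu$-diameter at most $r$. By Lemma 6, each has dimension less than $k$. Hence $|S|\le s(l-1,k)+Ns(l-1,k-1)=s(l,k)$.

Finally, $s(l,D)\le(1+lN)^D$. ∎

### A.2 Proper Learners

**Proof of Theorem 1.** Clearly (a) implies (b).

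Assume (b). Run the online learner on an i.i.d. sample and return $\hat f_t$ for a uniformly random $t$. This is a proper batch learner. If $\dim(\epsilon)=\infty$, then $\Lambda_T(1)\ge\epsilon T$, and the lower bound of Theorem 4 shows that every learner, proper or not, has linear realizable regret. The proof of that lower bound is independent of this appendix. This gives (c), and the necessity in the last assertion of the theorem.

It remains to show that (c) implies (a). Fix $\epsilon\in(0,1]$ and let $D=\dim(\epsilon)$.

*Condition $(\star)$.* We use the counting argument of [BI91]. Take a batch learner with $n_0$ samples and expected error at most $\epsilon/48$. Its error is at most $\epsilon/24$ with probability at least $1/2$.

Consider $k$ targets at pairwise $\mu$-distances above $\epsilon/12$. For fixed instances and seed, the learner has at most $2^{n_0}$ possible outputs, and each is within $\epsilon/24$ of at most one target. Hence $k/2\le2^{n_0}$, and $(\star)$ holds with $N=2^{n_0+1}$.

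*A forbidden configuration.* Choose $l$ with $2^l>(1+lN)^D$, and let $K=N2^l$. We claim that there are no $f,g_1,\dots,g_K\in\mathcal F$ and $\nu_1,\dots,\nu_K\in\bar{\mathcal U}$ with
$$\nu_j(g_i\ne f)\ge13\epsilon\quad\text{for }i\le j,\qquad\qquad\nu_j(g_i\ne f)\le\epsilon\quad\text{for }i>j.\tag{2}$$
Otherwise, the $g_i$ are distinct, and $2^l$ of them lie in one cell. Split these by index into a lower half $B$ and an upper half $A$, and let $j$ be the largest index in $B$. Under $\nu_j$, the set $A$ has diameter at most $2\epsilon$ and lies at distance at least $12\epsilon$ from $B$. Repeating this within each half shows that the $2^l$ functions are $l$-separated. This contradicts Lemma 7.

*An auxiliary procedure.* Take a proper batch learner with $n$ samples and expected error at most $\epsilon^2/K^2$. Let $m=\lceil K/\epsilon\rceil$. Divide the rounds into $m$ blocks of length $b=\lfloor T/m\rfloor$, followed by fewer than $m$ leftover rounds. Fix an environment with target $f$. The following procedure may use this environment.

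Start with a list containing one fixed $g_1\in\mathcal F$. At the start of a block, let $g_1,\dots,g_j$ be the list, and let $\nu$ be the average of the distributions in the block.

- If some $g_i$ has $\nu(g_i\ne f)<13\epsilon$, predict with the first such function throughout the block.
- Otherwise, *mark* the block, set $\nu_j=\nu$, and predict with $g_1$. If $j=K$, declare failure. If $j<K$, then at the end of the block draw $n$ rounds uniformly with replacement from the $j$ marked blocks. Run the batch learner on their instances, labeled by $f$, and append its output $g_{j+1}$ to the list.

After a failure, and on the leftover rounds, predict with $g_1$.

To bound the probability of failure, first suppose that every drawn round $\tau$ supplies a fresh point from $\mu_\tau$. Conditionally on the past, the training sample for $g_{j+1}$ is then i.i.d. from $(\nu_1+\dots+\nu_j)/j$. By Markov's inequality,
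$$\mathbb P\big(\exists i\le j:\ \nu_i(g_{j+1}\ne f)>\epsilon\big)\le j\epsilon/K^2\le\epsilon/K.$$
If none of these events occurs, a failure would produce (2). So this version fails with probability at most $\epsilon$.

The construction of the list reads only the drawn instances. The two versions can therefore be coupled to agree until some round is drawn twice, which has probability at most $(Kn)^2/b$.

In an unmarked block before failure, the function used is determined by the environment, the earlier instances and the seed. Its conditional expected number of errors is less than $13\epsilon b$. The expected total number of errors is thus at most
$$13\epsilon T+Kb+\big(\epsilon+(Kn)^2/b\big)T+m.$$
For all large $T$, this is at most $16\epsilon T$ in every environment.

*Removing the knowledge of the environment.* Given its seed and the instances, the procedure is determined by one symbol from $\{1,\dots,K,\text{mark}\}$ per block and by at most $Kn$ labels. Form one expert for each choice of these data, using $g_1$ whenever an instruction is meaningless.

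This is an online $16\epsilon$-cover of size at most $(K+1)^m2^{Kn}$, which does not depend on $T$. Each expert selects a member of $\mathcal F$ before seeing $x_t$, so Hedge over these experts is proper. As in (1), its agnostic regret is at most $16\epsilon T+o(T)$. Since $\epsilon$ was arbitrary, (a) follows. ∎

### A.3 An Example Separating Batch and Online Learning

The construction uses the symmetric-matrix identity behind Blom's key distribution scheme [Blo84]. Two instances reveal whether they come from the same matrix, although many instances are needed to identify that matrix.

**Proof of Proposition 2.** Let $\mathcal M$ be the set of real symmetric matrices of all sizes, and let $\tau(M)$ be the fractional part of $\operatorname{tr}M$. Let $\mathcal X=[0,1]\times\bigsqcup_{n\ge1}(\mathbb R^n\times\mathbb R^n)$. For $M$ of size $n$ and $z\in[0,1]$, define
$$f_M(z,u,w)=\mathbf 1[u\in\mathbb R^n,\ w=Mu,\ z\le\tau(M)].$$
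Let $\mu_{z,M}$ be the law of $(z,u,Mu)$ for a standard Gaussian $u\in\mathbb R^n$. These functions and distributions form $\mathcal F$ and $\mathcal U$.

The second pair lives on $[0,1]\times\mathcal M$, with
$$f'_M(z,M')=\mathbf 1[M'=M,\ z\le\tau(M)],\qquad\mu'_{z,M}=\delta_{(z,M)}.$$

*Item 1.* Distinct matrices of the same size almost surely differ on a Gaussian vector. So under $\mu_{z,M'}$, the function $f_M$ is almost surely equal to the constant $f'_M(z,M')$.

*Item 2.* In both pairs, distinct functions have almost surely disjoint supports. At the root of a shattered tree, one of the two functions has support of mass at least $\epsilon/2$. Every other function is more than $\epsilon/3$ away from it. All functions below it therefore coincide, which excludes depth two.

For batch learning in the first pair, return the zero function if there is no positive example. Otherwise, take a positive example $(z_0,u_0,w_0)$ with largest $z_0$. Predict $1$ at $(z,u,w)$ exactly when $z\le z_0$, the dimensions agree, and $u_0^\top w=u^\top w_0$.

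Let the target be $f_M$, and let the test point come from $\mu_{z,M'}$. When the dimensions agree, symmetry gives
$$u_0^\top w-u^\top w_0=u_0^\top(M'-M)u.$$
This is zero if $M'=M$. Otherwise it is almost surely nonzero, whichever training point supplies $u_0$. So an error requires a positive test point whose $z$ strictly exceeds that of every positive training point. By exchangeability, this has probability at most $1/(m+1)$.

In the second pair, one positive example reveals $M$. Predicting zero when there is none gives the same bound.

*Item 4 and the second part of item 3.* Predict zero until the first positive example. In the second pair, this example reveals the target. In the first pair, it almost surely identifies the target within any fixed countable subclass.

*The first part of item 3.* Let $n=T+1$. Let $M$ be $s$ times a standard Gaussian vector in the space of symmetric $n\times n$ matrices, with the Frobenius inner product. Let $\sigma_t=\lfloor2^t\tau(M)\rfloor\bmod2$, and set
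$$z_t=2^{-t}+\sum_{i<t}\sigma_i2^{-i}.$$
For each $M$, the target $f_M$ and the distributions $\mu_{z_t,M}$ form a realizable oblivious adversary. Its labels are $y_t=\sigma_t$.

Condition on $u_1,\dots,u_T$, which are independent of $M$, and choose a unit vector $q$ orthogonal to them. Write $M=M_0+\xi qq^\top$ with $\xi=q^\top Mq$. Then $\xi\sim\mathcal N(0,s^2)$ is independent of $M_0$, and
$$Mu_t=M_0u_t,\qquad\operatorname{tr}M=\operatorname{tr}M_0+\xi.$$
As $s\to\infty$, the total variation distance $\theta_s$ between the law of $\xi\bmod1$ and the uniform law tends to zero. Given $M_0$ and the $u_i$, the digits $(\sigma_t)_t$ are therefore within $\theta_s$ of independent fair bits.

The learner's observations before predicting at time $t$ are determined by $M_0$, the $u_i$ and $\sigma_{<t}$. Hence it errs with probability at least $1/2-\theta_s$. Letting $s\to\infty$ gives $\mathcal R^\star_T\ge T/2$, and random guessing attains this value. ∎

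### A.4 General Learners

**Proof of Theorem 3.** Let $\epsilon_0$ be the infimum in the statement. By (1), $\limsup_T\mathcal R_T/T\le\epsilon_0$. It suffices to show that $\epsilon_0\le\mathcal R^\star_m/m$ for every $m$.

Fix $\delta\in(0,1]$ and a learner for horizon $m$ with at most $\mathcal R_m^\star+\delta m$ expected mistakes in the realizable setting. For $T\ge m/\delta$, form $m$ blocks of length $b=\lfloor T/m\rfloor$. As part of the seed, draw an independent uniform round $\tau_k$ in each block $k$.

For each $a\in\{0,1\}^m$, define an expert as follows. At a round $t$ of block $k$, it outputs the learner's prediction on $x_t$ after the history $(x_{\tau_j},a_j)_{j<k}$. On leftover rounds it outputs zero.

Consider the expert with $a_j=f(x_{\tau_j})$ for all $j$. Its predictions in block $k$ do not depend on $\tau_k$. So its expected number of errors in that block is $b$ times its probability of error at $\tau_k$. The points $x_{\tau_k}$ are independent, with laws in $\bar{\mathcal U}$. Its expected total number of errors is therefore at most
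$$b(\mathcal R^\star_m+\delta m)+m\le(\mathcal R^\star_m/m+2\delta)T.$$

For $T<m/\delta$, use all $2^T$ label sequences as experts. We conclude that $\mathrm{OCov}(\mathcal R_m^\star/m+2\delta)\le2^{m/\delta}$, and we let $\delta\to0$. ∎

## Appendix B. Proofs for the Regret Bounds

### B.1 Preliminaries

We pass between regret and dimension through a relaxation of online covers. For an expert, let $Q_x$ be the law of its output on the instances $x$. For $\epsilon\in[0,1]$, let $H(\epsilon)$ be the infimum of the numbers $h$ for which some expert has the following property. For every environment, there is a kernel $x\mapsto P_x$ on $\{0,1\}^T$ with
$$\mathbb E_x\mathbb E_{\phi\sim P_x}\|\phi-f(x)\|_1\le\epsilon T,\qquad\mathbb E_x\mathrm{KL}(P_x\|Q_x)\le h.\tag{3}$$

The function $H$ is non-increasing, and random guessing gives $H(1/2)=0$. Moreover,
$$H(\epsilon)\le\ln\mathrm{OCov}_T(\epsilon).\tag{4}$$
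To see this, take a cover of size $n$. Let $Q_x$ be the law of a uniformly chosen member, and $P_x$ the law of the best member. Then $P_x\le nQ_x$.

We will repeatedly use the Donsker–Varadhan inequality
$$\mathbb E_P\psi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\psi.\tag{5}$$
Let $\Lambda_H$ and $\Gamma_H$ be defined as $\Lambda_T(1)$ and $\Gamma_T(1)$, with $H$ in place of $\dim$.

**Lemma 8.** *We have $\Gamma_H\le2\mathcal R_T$. For every $R>\mathcal R_T^\star$, we have $\Lambda_H\le R\ln(e+eT/R)$.*

**Proof.** Take $R>\mathcal R_T$ and a learner with regret at most $R$. Suppose that $\epsilon T\ge2R$, and let $\gamma=R/(\epsilon T)\le1/2$.

Let $P_x$ be the law of the learner's predictions when each label equals $f(x_t)$ with probability $(1+\gamma)/2$, independently across rounds. Let $Q_x$ be their law when each label instead equals the learner's own prediction $\hat y_t$ with that probability. The second process uses no true labels, so it is an expert.

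In the first process, the regret against $f$ equals $\gamma\,\mathbb E\|\hat y-f(x)\|_1$. Hence $\mathbb E\|\hat y-f(x)\|_1\le\epsilon T$. The two conditional laws of $y_t$ differ only when $\hat y_t\ne f(x_t)$. The chain rule for the seed and the labels, followed by data processing, gives
$$\mathbb E_x\mathrm{KL}(P_x\|Q_x)\le\gamma\ln\frac{1+\gamma}{1-\gamma}\cdot\epsilon T\le3\gamma^2\epsilon T=\frac{3R^2}{\epsilon T}.$$
Thus for every $\epsilon$, either $\epsilon T<2R$ or $\sqrt{\epsilon TH(\epsilon)}\le2R$. This proves the first claim.

For the second, take a learner with at most $R$ expected mistakes in the realizable setting, and let $\beta=R/(T+R)$. Define an expert that flips the learner's prediction with probability $\beta$, outputs the result, and feeds it back as the label. With $P_x$ the point mass at $f(x)$, we obtain
$$\Lambda_H\le H(0)\le R\ln\frac1\beta+T\ln\frac1{1-\beta}\le R\ln(1+T/R)+R.\qquad∎$$

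The next lemma combines the chaining method of [GG15] with the Prod weights of [CMS07].

**Lemma 9.** *We have $\mathcal R_T^\star\le4\Lambda_H$. If $\Gamma_H<G<T$, then $\mathcal R_T\le7G\,\ell(G)$.*

**Proof.** *Realizable case.* Take an expert satisfying (3), and write $\langle\cdot\rangle$ for expectation under $Q_x$. Let $w_t(\phi)=2^{-\sum_{s<t}|\phi_s-y_s|}$. Predict $1$ with probability $\langle w_t\phi_t\rangle/\langle w_t\rangle$, which does not depend on future instances.

If $q_t$ is the conditional probability of a mistake, then $\langle w_{t+1}\rangle=(1-q_t/2)\langle w_t\rangle$. Applying (5) to $\ln w_{T+1}$ gives $\frac12\mathbb E\sum_tq_t\le h+\epsilon T\ln2$. Thus $\mathcal R_T^\star\le2H(\epsilon)+2\epsilon T$.

Since $H(1/2)=0$, we have $\Lambda_H\le T/2$. Whenever $\epsilon T>\Lambda_H$, we have $H(\epsilon)\le\Lambda_H$. Letting $\epsilon T$ decrease to $\Lambda_H$ proves the claim.

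*Agnostic case.* Let $\epsilon_j=2^{-j}$, and let $J\ge0$ be the largest integer with $\epsilon_JT>G$. For $1\le j\le J$, the definition of $\Gamma_H$ gives
$$H(\epsilon_j)<h_j:=G^2/(\epsilon_jT).$$
Choose experts $Q^j$ satisfying (3) with these parameters, and let $Q^0$ always output zero. Set $\eta_j=G/(2\epsilon_jT)\le1/2$.

Write $\langle\cdot\rangle_j$ for expectation over $(\phi,\phi')\sim Q^j_x\otimes Q_x^{j-1}$, and put $\Delta=\phi-\phi'$. Define recursively
$$w^j_t=\prod_{s<t}(1-\eta_jg_s\Delta_s),\qquad p_t^j=\frac{\langle w^j_t\Delta_t\rangle_j}{\langle w^j_t\rangle_j},\qquad p_t=\sum_{j=1}^Jp^j_t,\qquad g_t=\operatorname{sign}(p_t-y_t).$$
The learner predicts $1$ with probability $p_t$ clipped to $[0,1]$. Its probability of a mistake is at most $|p_t-y_t|$.

Fix an adversary and a comparator $f\in\mathcal F$. Let $P^j$ be the kernels in (3) for the corresponding environment, with $P^0=Q^0$. Let $m^j_t$ be the mean of $\phi_t$ under $P_x^j$. By construction,
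$$\ln\langle w^j_{T+1}\rangle_j=\sum_t\ln(1-\eta_jg_tp^j_t)\le-\eta_j\sum_tg_tp_t^j.$$
Since $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$, we also have
$$\ln w^j_{T+1}\ge-\eta_j\sum_tg_t\Delta_t-\eta_j^2\|\Delta\|_1.$$

Apply (5) to $\ln w^j_{T+1}$ with $P=P^j_x\otimes P^{j-1}_x$, and average over $x$. The divergence is at most $3h_j/2$ on average, and $\mathbb E\|\Delta\|_1\le3\epsilon_jT$. Therefore
$$\mathbb E\sum_tg_t\big(p^j_t-m_t^j+m_t^{j-1}\big)\le\frac{3h_j}{2\eta_j}+3\eta_j\epsilon_jT=\frac92G.$$
By convexity,
$$|p_t-y_t|-|f(x_t)-y_t|\le g_t(p_t-m_t^J)+|m^J_t-f(x_t)|.$$
Summing over levels bounds the regret by $\frac92GJ+\epsilon_JT\le\frac92G\log_2(T/G)+2G\le7G\,\ell(G)$. ∎

### B.2 Lower Bounds on the Regret

**Lemma 10.** *For every $\epsilon\in(0,1]$, we have $H(\epsilon/24)\ge\min\{\epsilon T,\dim(\epsilon)\}/288$.*

**Proof.** Let $D=\min\{\dim(\epsilon),T\}$, and assume that $D\ge1$. Fix an $\epsilon$-shattered tree of depth $D$. Let $n=\lfloor T/D\rfloor$, so that $nD\ge T/2$.

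Draw a uniform path $\sigma\in\{0,1\}^D$. Consider the environment with target $f_\sigma$ that uses $\mu_{\sigma_{<k}}$ on the $k$-th block $I_k$ of $n$ rounds, and a fixed distribution on the leftover rounds.

For $t\in I_k$ and $u=\sigma_{<k}$, set $\beta_t=0$ if $f_{u0}(x_t)=f_{u1}(x_t)$. Otherwise, use a fresh coin to set $\beta_t=1$ with probability $\epsilon/\mu_u(f_{u0}\ne f_{u1})$, and $\beta_t=0$ with the remaining probability. Then $B_k:=\sum_{t\in I_k}\beta_t$ is binomial with parameters $n$ and $\epsilon$.

Take an expert satisfying (3) with parameters $\epsilon/24$ and $h$. Define two laws $\mathbb P,\mathbb Q$ on $(\sigma,x,\beta,\phi)$. Under $\mathbb P$, draw $\phi$ from the kernel $P_x$ of the environment. Under $\mathbb Q$, draw it from $Q_x$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le h$. Let
$$Z_k=\sum_{t\in I_k}\beta_t\big(1-2\cdot\mathbf 1[\phi_t\ne f_{\sigma_{\le k}}(x_t)]\big).$$

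Under $\mathbb Q$, the bit $\sigma_k$ is independent of $\sigma_{<k}$ and $(x_t,\beta_t,\phi_t)_{t\le kn}$. Flipping it changes the sign of $Z_k$, and $|Z_k|\le B_k$. Successive conditioning and the bound $\cosh u\le e^{u^2/2}$ give, for every $\lambda$,
$$\mathbb E_{\mathbb Q}\exp\Big(\sum_k\big(\lambda Z_k-\lambda^2B_k^2/2\big)\Big)\le1.$$

Under $\mathbb P$, the vector $\phi$ makes at most $\epsilon T/24$ expected errors relative to $f_\sigma$. On each round of $I_k$, the functions $f_\sigma$ and $f_{\sigma_{\le k}}$ differ with probability at most $\epsilon/3$. Hence
$$\mathbb E_{\mathbb P}\sum_kZ_k\ge nD\epsilon-\frac{\epsilon T}{12}-\frac{2nD\epsilon}3\ge\frac{nD\epsilon}6.$$

Apply (5), use $\mathbb EB_k^2\le n\epsilon(n\epsilon+1)$, and optimize over $\lambda$. This gives
$$h\ge\frac{(nD\epsilon/6)^2}{2Dn\epsilon(n\epsilon+1)}=\frac{Dn\epsilon}{72(n\epsilon+1)}\ge\frac{\min\{D,\epsilon T\}}{288}.\qquad∎$$

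**Proof of the lower bounds in Theorem 4.** Lemma 10 gives $\Gamma_H\gtrsim\Gamma_T(1)$ and $\Lambda_H\ge\Lambda/288$, where $\Lambda=\Lambda_T(1)$. The agnostic bound follows from Lemma 8.

For the realizable bound, suppose that $\mathcal R^\star_T<R:=c\Lambda/\ell(\Lambda)$ for some $c\le1$. Lemma 8 gives
$$\Lambda/288\le R\ln(2eT/R)\le c\,\big(2+\ln(2/c)\big)\Lambda.$$
This is false when $c$ is a sufficiently small universal constant. ∎

### B.3 Upper Bounds on the Regret

We begin with the decomposition described in Section 4. We use the notation of Appendix A.1, and assume $(\star)$ and $1\le D<\infty$.

**Lemma 11.** *Let $V$ be a nonempty subset of a cell, with $\dim V=k$. There are a partition $V=V_0\cup V_1\cup\dots\cup V_K$ with $K\le16D^2N^2$, and a finite nonempty set $S\subseteq V$, such that:*

1. *$\dim V_i<k$ for every $i\ge1$;*
2. *if $\mu\in\bar{\mathcal U}$, $r\ge\epsilon$, and $A\subseteq V_0$ has $\mu$-diameter at most $r$ and $\dim A=k$, then for each $f\in A$, at least two thirds of the $g\in S$ satisfy $\mu(g\ne f)<78r$.*

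**Proof.** Let $\Phi_l(W)$ be the largest size of an $l$-separated subset of $W$. For $W\subseteq V$, it is finite by Lemma 7. Set $L=16D^2N$ and $W_L=V$.

Given a nonempty set $W_l$ with $l\ge1$, let $S$ be a largest $(l-1)$-separated subset of $W_l$. If item 2 holds with $V_0=W_l$ and this $S$, stop. Otherwise, take $\mu,r,A,f$ violating it, and set
$$W_{l-1}=\{g\in W_l:\mu(g\ne f)<6r\}.$$
This set contains $f$. By $(\star)$, the difference $W_l\setminus W_{l-1}$ splits into at most $N$ sets of $\mu$-diameter at most $r$. By Lemma 6, applied together with $A$, each has dimension less than $k$. Add these sets to the list $V_1,V_2,\dots$

It remains to show that the process stops. At a step where it continues, let $B=\{g\in S:\mu(g\ne f)\ge78r\}$. Then $B$ is $(l-1)$-separated, and $|B|\ge|S|/3$. The set $W_{l-1}$ has $\mu$-diameter at most $12r$ and lies at distance at least $72r$ from $B$. So the union of $B$ with any $(l-1)$-separated subset of $W_{l-1}$ is $l$-separated. It follows that
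$$\Phi_l(W_l)\ge\Phi_{l-1}(W_{l-1})+\tfrac13\Phi_{l-1}(W_l)\ge\tfrac43\Phi_{l-1}(W_{l-1}).$$

If the process reached $l=0$, we would have $\Phi_L(V)\ge(4/3)^L$. But Lemma 7 and $\ln(1+u)\le\sqrt u$ give
$$\ln\Phi_L(V)\le D\sqrt{LN}=L/4<L\ln(4/3).$$
The process therefore stops, having produced at most $LN$ sets. ∎

**Lemma 12.** *There is a universal constant $C\ge1$ such that, if $T\ge3$, $\epsilon\in(0,1]$ and $\epsilon T\ge48v_T\dim(\epsilon)$, then*
$$\ln\mathrm{OCov}_T(C\epsilon)\le Cv_T\dim(\epsilon).$$

**Proof.** Write $v=v_T$ and $D=\dim(\epsilon)$. If $D=0$, any single member of $\mathcal F$ is an online $\epsilon$-cover. Assume that $D\ge1$. Note that $D\le T\le e^v$.

*Condition $(\star)$.* Let $k=\lfloor2e^v\rfloor+1\le e^{2v}$. Suppose that $k$ functions have pairwise $\mu$-distances above $\epsilon/12$. Then $T$ draws from $\mu$ distinguish all of them, except with probability at most $k^2e^{-\epsilon T/12}/2\le1/2$. This gives $\mathbb E\Pi\ge k/2>e^v$, contrary to the definition of $v$. So $(\star)$ holds with $N=\lfloor2e^v\rfloor$.

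*A good event.* Fix an environment with target $f$. For an interval $I$ of rounds and $g\in\mathcal F$, let
$$d_I(g)=\sum_{t\in I}\mu_t(g\ne f),\qquad\hat d_I(g)=\sum_{t\in I}\mathbf 1[g(x_t)\ne f(x_t)].$$
Let $\rho=12v$. We claim that with probability at least $1-2/T$, we have $\Pi(x_1,\dots,x_T)\le e^v$ and
$$d_I(g)\le2\hat d_I(g)+\rho,\qquad\hat d_I(g)\le2d_I(g)+\rho\qquad\text{for all }I\text{ and }g.\tag{6}$$
The bound on $\Pi$ fails with probability at most $1/T$, by Markov's inequality.

For (6), let $a_t=\mathbf 1[g(x_t)\ne f(x_t)]$, and define $a_t'$ in the same way on an independent copy $x'$ of $x$. Let $Y$ be either $\sup_g(d_I-2\hat d_I)$ or $\sup_g(\hat d_I-2d_I)$. Apply Jensen's inequality, and then exchange $x_t$ and $x'_t$ according to independent signs $\zeta_t$. This gives
$$\mathbb Ee^{Y/3}\le\mathbb E\sup_g\exp\sum_{t\in I}\Big(\frac{\zeta_t(a_t-a'_t)}2-\frac{a_t+a_t'}6\Big).$$
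For each fixed labeling of the two samples, the expectation over the signs is at most $1$, because $(a_t-a'_t)^2/8\le(a_t+a'_t)/6$. Hence $\mathbb Ee^{Y/3}\le e^v/T$. There are $T(T+1)\le e^{3v}$ choices of $I$ and $Y$. Markov's inequality and a union bound prove the claim.

*The experts.* An expert is specified by an initial cell $V$ and $D+1$ instructions. At each stage, it applies Lemma 11 to its current set $V$ and reads the next instruction, which has one of two forms.

- An index $i\in\{1,\dots,16D^2N^2\}$. The expert replaces $V$ by $V_i$ without playing a round.
- A pair $(t,j)$ with $t\le T$ and $j\le e^v$. The expert predicts with the majority vote of $S$ on the interval $I$ from the current round to round $t$. It then lists the labelings of $(x_s)_{s\in I}$ by $\mathcal F$ in lexicographic order. It replaces $V$ by the set of members of $V_0$ that realize the $j$-th labeling.

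If an instruction is invalid, $V$ becomes empty, or the instructions run out, the expert predicts zero from then on. The number of experts is at most
$$N\big(16D^2N^2+Te^v\big)^{D+1}=e^{O(vD)}.$$

*An accurate expert.* On the good event, we choose instructions that keep $f\in V$, starting from the cell of $f$. If $f\in V_i$ for some $i\ge1$, choose that index. This lowers $\dim V$.

If $f\in V_0$, end the interval $I$ as soon as the majority vote has made more than $1000(\epsilon|I|+2\rho)$ errors relative to $f$. If this never happens, end it at $T$. Choose the labeling given by $f$.

Suppose that the error threshold was exceeded. We show that the new set $A=\{g\in V_0:\hat d_I(g)=0\}$ has smaller dimension than $V$. Let
$$\mu=\frac1{|I|}\sum_{t\in I}\mu_t,\qquad r=\epsilon+\frac{2\rho}{|I|}.$$
By (6), $A$ has $\mu$-diameter at most $r$. If $\dim A=\dim V$, then Lemma 11 and (6) show that at least two thirds of the $g\in S$ satisfy
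$$\hat d_I(g)\le156r|I|+\rho\le157r|I|.$$
Whenever the majority vote errs, at least $|S|/6$ of these functions err as well. The vote therefore makes at most $942r|I|$ errors on $I$. This contradicts the threshold $1000r|I|$.

Every stage except the last thus lowers the dimension. Since $V$ always contains $f$, at most $D+1$ stages are needed. The expert makes at most $1000\epsilon T+(D+1)(2000\rho+1)$ errors, and the complement of the good event adds at most $2$ in expectation. The total is $O(\epsilon T)$, because $\epsilon T\ge48vD$. ∎

**Proof of the upper bounds in Theorem 4.** Let $\delta\in(0,1]$ and $\epsilon=\delta/C$. If $\epsilon T\ge48v_T\dim(\epsilon)$, then (4) and Lemma 12 give $H(\delta)\le Cv_T\dim(\epsilon)$. Otherwise, $\delta T\le48Cv_T\dim(\epsilon)$. In both cases,
$$\min\{\delta T,H(\delta)\}\lesssim\min\{\epsilon T,\,v_T\dim(\epsilon)\}.$$
Hence $\Lambda_H\lesssim\Lambda_T(v_T)$ and $\Gamma_H\lesssim\Gamma_T(v_T)$. Both upper bounds now follow from Lemma 9, with $G$ a sufficiently large constant multiple of $\Gamma_T(v_T)$. If this $G$ is at least $T$, the agnostic bound follows from $\mathcal R_T\le T$. ∎
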